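# The Sharp Error of Piecewise Constant Controls for an Optimal Control Problem of Bilinear Type

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the least-squares control of $-\operatorname{div}(A\nabla y)+uy=f$ by a coefficient $u\ge 0$ with no upper bound and penalty $\frac\alpha2\|u\|_{L^2}^2$. The domain is a convex polygon or polyhedron, $A$ is Lipschitz, and the source and target are arbitrary bounded functions. We prove that every solution of the optimality system satisfies $u\le C\alpha^{-1/2}$ for $0<\alpha\le1$. We deduce that regularization raises the optimal cost by at most $C\alpha^{1/4}$. Restricting the controls to piecewise constants on a quasi-uniform mesh of size $h_U$ raises it by at most
$$C\,\frac{h_U^2}{h_U+\alpha^{1/4}},\qquad 0\le\alpha\le1 .$$
No second-order condition, assumption on the active set or source condition is used. One fixed pair of Lipschitz data attains these bounds for all small $\alpha$ and $h_U$. We also obtain cost estimates for global minimizers of the fully discrete problem, provided that either $\alpha\ge Ch^2$, where $h$ is the size of the state mesh, or a suitable upper bound is imposed on the discrete controls.

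## 1. Introduction

Control through a reaction coefficient is a basic nonconvex optimal control problem and a model of parameter estimation. Yang, Chang and Liu [17] discretized it with piecewise linear states and piecewise constant controls on two independent meshes. They obtained second-order superconvergence of the kind found by Meyer and Rösch [13] for linear problems. Their analysis requires local strong monotonicity of the derivative of the cost. It also requires the elements meeting the free boundary to have total measure $O(h_U)$. Later estimates for bilinear problems, for example [11, 14, 16], also rely on second-order conditions and treat $\alpha$ as fixed.

In parameter estimation $\alpha$ is small, and one needs to know on which meshes the second-order behaviour survives. Estimates explicit in $\alpha$ are available when the data come from a smooth, bounded coefficient; see [9], where an $H^1$ penalty is used. For general data the optimal controls can blow up as $\alpha\to0$. The limit is then a relaxed shape optimization problem [3], whose solution may be a singular measure. For convergence of finite elements in a related planar design problem, see [5].

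In this paper we determine the worst-case error of piecewise constant controls jointly in $\alpha$ and $h_U$. Let $m(\alpha)$ be the optimal cost, and $m_{h_U}(\alpha)$ the optimal cost over piecewise constant controls on a quasi-uniform mesh. For bounded data, Lipschitz $A$, a convex polytope in two or three dimensions and $0\le\alpha\le1$, we prove
$$
m(\alpha)-m(0)\le C\alpha^{1/4},\qquad m_{h_U}(\alpha)-m(\alpha)\le C\frac{h_U^2}{h_U+\alpha^{1/4}} .\tag{1.1}
$$
For one fixed example we prove the reverse inequalities for all small $\alpha$ and $h_U$. Thus the worst-case order is two for $h_U\lesssim\alpha^{1/4}$ and one on coarser meshes. The elementary bound $u\le C/\alpha$ would suggest the much smaller length $\alpha^{1/2}$. Since neither uniqueness nor stability of minimizers is assumed, errors are measured in the cost. Discretizing the state adds a further term, which we bound but do not claim to be sharp.

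There are two main steps. The first is the bound $u\le C\alpha^{-1/2}$ for every stationary point. It uses the two-phase monotonicity formula [1, 4] in the version of Matevosyan and Petrosyan [12]. The use of such formulas for uniform bounds, and the fourth-root length scale, are familiar from strongly competing systems [2, 15]. Those systems have positive components and a positive energy. Here the state and co-state change sign and the Lagrangian is indefinite, so a different argument is needed.

The second step is a nonlinear interpolant of the control, defined by a feedback law for the solution with unit source. Describing a potential through this solution is an idea we take from Dal Maso and Garroni [6].

Sections 2 and 3 introduce the problem and its discretization. Section 4 contains the a priori bounds. Section 5 constructs the interpolant and completes the proof of (1.1). Section 6 treats the fully discrete problem and sharpness.

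## 2. Optimal Control Problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polytope, and let $\varrho(x)=\operatorname{dist}(x,\partial\Omega)$. Let $A$ be symmetric, Lipschitz and uniformly positive definite. We extend it to $\mathbb R^d$ with the same properties. Write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $s_\pm=\max\{\pm s,0\}$. Set
$$V=H_0^1(\Omega),\quad K=\{v\in L^2(\Omega):v\ge0\},\quad L=-\operatorname{div}(A\nabla\cdot),\quad |\xi|_A^2=A\xi\cdot\xi,$$
$$a(y,q)=(A\nabla y,\nabla q),\qquad a_v(y,q)=a(y,q)+(vy,q).$$
For $v\in K$, let $S_vF\in V$ solve $a_v(S_vF,q)=(F,q)$ for all $q\in V$.

Throughout, $f,y_d\in L^\infty(\Omega)$, $0\le\alpha\le1$ and
$$\ell=\alpha^{1/4}.$$
The positive constants $c,C$ depend only on $\Omega$, $A$, bounds for $\|f\|_\infty$ and $\|y_d\|_\infty$, and the mesh regularity constants.

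With $y(v)=S_vf$, the problem OCP is
$$
m(\alpha)=\inf_{v\in K}J_\alpha(v),\qquad J_\alpha(v)=\tfrac12\|y(v)-y_d\|^2+\tfrac\alpha2\|v\|^2 .\tag{2.1}
$$
For $\alpha>0$ a minimizer exists. As in [17], every minimizer satisfies the system OCP-OPT:
$$
y=S_uf,\qquad p=S_u(y-y_d),\qquad \alpha u=(yp)_+ .\tag{2.2}
$$

We use $H^2$ regularity on convex domains [8, Theorem 3.2.1.2] and interior gradient estimates. We also use the local maximum estimate and weak Harnack inequality [7, Theorems 8.17, 8.18]. Together these give Harnack's inequality: if $X\ge0$, $|b|\le Cr^{-2}$ and $|(L+b)X|\le k$ in $B_r$, then
$$
\sup_{B_{r/4}}X\le C\big(\inf_{B_{r/4}}X+r^2k\big).\tag{2.3}
$$

**Lemma 2.1.** *Let $v\in K$, $|F|\le1$, $z=S_vF$ and $w=S_v1$. Then $z\in H^2(\Omega)\subset C(\bar\Omega)$, and the following hold.*

(a) *$|z|\le w\le C\varrho$.*

(b) *$\int v|z|+t\int|\nabla z|^2(|z|+t)^{-2}\le C$ for $t>0$. In particular, $\int_{\{|z|<t\}}|\nabla z|^2\le Ct$.*

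(c) *$a_v(z_\pm,\theta)\le\int_\Omega\theta$ for $0\le\theta\in H^1(\Omega)$. In particular, the zero extensions satisfy $Lz_\pm\le1$ in $\mathbb R^d$.*

(d) *If $v\le r^{-2}$, then $w>0$ in $\Omega$ and $|\nabla z|\le Cw/\min\{r,\varrho\}$.*

(e) *If $v,\varphi,\psi$ are bounded and $w\varphi,w\psi\in V$, then*
$$a_v(w\varphi,w\psi)=\int w^2A\nabla\varphi\cdot\nabla\psi+\int w\varphi\psi .$$

*Proof.* Part (a) follows by comparison. The barrier is $B(1-e^{-kt})$, where $t$ is the distance to a supporting hyperplane and $k,B$ are large. Then $Lz\in L^2$, so $z\in H^2$. For (b), test with $z/(|z|+t)$, and let $t\to0$ for the first term. For (c), test with $\theta\min\{z_\pm/t,1\}$ for smooth $\theta$, and let $t\to0$.

For (d), fix $x$ and put $s=\min\{r,\varrho(x)\}$. Comparison with a bump function of height $cs^2$ gives $w\ge cs^2$ on $B_{s/2}(x)$. There $(L+v-1/w)w=0$, so $w\le Cw(x)$ on $B_{s/8}(x)$ by (2.3). On this ball $|z|+s^2|Lz|\le Cw(x)$, and the interior gradient estimate applies.

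For (e), test the equation of $w$ with $w\varphi\psi$. ∎

In particular, $y$, $p$ and $u$ in (2.2) are bounded and continuous, and $|y|+|p|\le CS_u1$.

## 3. Finite Element Approximation

Let $V^h\subset V$ be the continuous piecewise linear functions on a shape-regular simplicial mesh of maximal diameter $h$. Let $T_U^h$ be a second simplicial mesh, conforming, shape-regular and quasi-uniform, of maximal diameter $h_U$. Denote by $\pi$ the averaging operator on its elements $\tau$, and by $K^h$ the nonnegative piecewise constant functions on it. Set
$$m_{h_U}(\alpha)=\inf_{v\in K^h}J_\alpha(v).$$
Let $y_h(v)\in V^h$ solve $a_v(y_h(v),q_h)=(f,q_h)$ for all $q_h\in V^h$. The problem OCP$^h$ of [17] is
$$
\min_{v\in K^h}J_{\alpha,h}(v),\qquad J_{\alpha,h}(v)=\tfrac12\|y_h(v)-y_d\|^2+\tfrac\alpha2\|v\|^2 .\tag{3.1}
$$

**Lemma 3.1.** *For $v\in K^h$,*
$$|J_{\alpha,h}(v)-J_\alpha(v)|\le Ch^2\big(1+\min\{\|v\|^2,\|v\|_\infty\}\big).$$

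*Proof.* Let $y=y(v)$, $p=S_v(y-y_d)$ and $e=y-y_h(v)$. With the nodal interpolant $I_h$, Galerkin orthogonality gives
$$J_{\alpha,h}(v)-J_\alpha(v)=\tfrac12\|e\|^2-a_v(e,p-I_hp).$$
By Céa's lemma it suffices to bound $a_v(z-I_hz,z-I_hz)$ for $z=y,p$. Lemma 2.1(a),(b) gives
$$\|z\|_{H^2}^2\le C(1+\|vz\|^2)\le C\big(1+\min\{\|v\|^2,\|v\|_\infty\}\big),$$
which controls the gradient part. Moreover, $\int v(z-I_hz)^2$ is at most $Ch^2\|v\|\,\|z\|_{H^2}$, and also at most $Ch^4\|v\|_\infty\|z\|_{H^2}^2$. This proves the bound with $\|v\|^2$, and the bound with $\|v\|_\infty$ when $h^2\|v\|_\infty\le1$. Otherwise the latter bound is trivial, since both tracking terms are bounded. ∎

## 4. A Priori Estimates

### 4.1. A two-phase estimate

We use [12, Theorem III] in the following form. Suppose that $U_\pm\in H^1(B_1)\cap C(B_1)$ are nonnegative, $U_+U_-=0$ and $LU_\pm\le1$. Then, for $0<r\le r_0$,
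$$
r^{-4}\prod_\pm\int_{B_r}\frac{|\nabla U_\pm|^2}{|x|^{d-2}}\le C\big(1+\|U_+\|_{L^2(B_1)}^2+\|U_-\|_{L^2(B_1)}^2\big)^2 .\tag{4.1}
$$
Here $r_0$ and $C$ depend only on $d$ and on the ellipticity and Lipschitz constants of $A$.

**Lemma 4.1.** *Let $v\in K$ be bounded, $|F|\le1$, $z=S_vF$ and $w=S_v1$. With $C$ independent of $v$,*
$$z_+(x)\,z_-(x')\le C|x-x'|^2\quad\text{for }x,x'\in\Omega,\tag{4.2}$$
$$w\,|\nabla(z/w)|\le C\quad\text{in }\Omega.\tag{4.3}$$

*Proof.* Extend $z$ by zero and centre all balls at $x$. Put $s_\pm(r)=\sup_{B_r}z_\pm$ and $q(r)=s_+(r)s_-(r)/r^2$. Since $z$ is bounded, $q(r)\le C$ for $r>r_0/2$.

For $r\le r_0/2$, let $n_\pm\le C$ be the root mean square of $z_\pm$ on $B_{2r}$. Lemma 2.1(c) and the local maximum estimate give $s_\pm(r)\le C(n_\pm+r^2)$. Fix a small $\eta>0$.

If both sets $\{z_\pm>0\}$ have density at least $\eta$ in $B_{2r}$, then each of $z_\pm$ vanishes on a set of that density. Poincaré's inequality and (4.1) give $n_+n_-\le C_\eta r^2$, so $q(r)\le C_\eta$.

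Otherwise $n_\pm\le\eta^{1/2}s_\pm(2r)$ for one sign, and $q(r)\le C\eta^{1/2}q(2r)+C$.

For small $\eta$, both cases give $q(r)\le\frac12q(2r)+C$. Hence $q$ is bounded, which proves (4.2).

For (4.3), put $b=z(x)/w(x)\in[-1,1]$. The $C^1$ function $z-bw=S_v(F-b)$ vanishes at $x$, and its gradient there is $w\nabla(z/w)$. Apply (4.2) at the points $x\pm te$, with $e$ the direction of this gradient, and let $t\to0$. ∎

### 4.2. Bounds for the control

**Theorem 4.1.** *For $0<\alpha\le1$, every solution of (2.2) satisfies*
$$
\|u\|_\infty\le C\ell^{-2},\qquad \|u\|^2\le C\ell^{-3},\qquad\|\nabla u\|^2\le C\ell^{-5}.\tag{4.4}
$$

*Proof.* Put $g=y-y_d$ and $P=yp$. We use only the relations
$$(L+u)y=f,\qquad (L+u)p=g,\qquad\alpha u=P_+,$$
with $f$ and $g$ bounded. We may assume that $P$ has a positive maximum $P_0$ at some $x_0\in\Omega$. After exchanging $y$ and $p$ or changing both signs, we have
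$$y_0:=y(x_0)\ge p_0:=p(x_0)>0 .$$
Define $r^2=\alpha/P_0$ and $\kappa=P_0^2/\alpha=P_0/r^2$, so that $u\le r^{-2}$. The first bound in (4.4) says that $\kappa\le C$, so we may suppose that $\kappa$ is large.

Balls are centred at $x_0$. Since $\kappa^{1/2}r\le y_0\le C\varrho(x_0)$, we have $B_r\subset\Omega$. Also $r^2=y_0p_0/\kappa\le Cp_0/\kappa$.

*First step: a lower bound near $x_0$.* By (4.2), $y\ge-Cr^2/y_0\ge-Cy_0/\kappa$ in $B_r$. Apply (2.3) to $y+Cy_0/\kappa$, with $r^2k\le Cy_0/\kappa$. For large $\kappa$ this gives $y\ge cy_0$ in $B_{r/4}$.

Since $yp\le y_0p_0$, it follows that $p\le C'p_0$ in $B_{r/4}$. Applying (2.3) to $C'p_0-p$ gives $|p|\le Cp_0$ in $B_{r/16}$. Hence $|\nabla p|\le Cp_0/r$ in $B_{r/32}$, and
$$
y\ge cy_0,\qquad p\ge\tfrac34p_0\qquad\text{in }B_{cr}.\tag{4.5}
$$

*Second step: a set on which $y$ dominates $p$.* The function $2y-p=S_u(2f-g)$ is at least $y_0$ at $x_0$. By (4.2), $p-2y\le C_1|x-x_0|^2/y_0$ throughout $\Omega$. Define
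$$b(x)=\frac{p_0}2+\frac{2C_1|x-x_0|^2}{y_0},\qquad D=\{p>b\}\Subset\Omega .$$
On $D$ we have $p-2y\le p/2$, that is, $0<p\le4y$. On $B_r$ we have $b\le p_0/2+2C_1p_0/\kappa$. Thus $B_{cr}\subset D$ for large $\kappa$.

*Third step: an integral inequality on $D$.* The function $q=p-b$ satisfies
$$(L+u)q=g-Lb-ub,\qquad |g-Lb|\le C/y_0 .$$
Let $\Theta$ be smooth and convex, with $\Theta=0$ on $(-\infty,0]$ and $0\le\Theta'\le1$. Test the equation of $q$ with $y\Theta'(q)$ and that of $y$ with $\Theta(q)$, and subtract:
$$
\int y\,\Theta''(q)|\nabla q|_A^2+\int uy\,\big(q\Theta'(q)-\Theta(q)\big)+\int f\,\Theta(q)=\int(g-Lb-ub)\,y\,\Theta'(q).
$$
The first two integrals are nonnegative, because $y>0$ on $D$. Let $\Theta(s)\to s_+$, and use $q\le4y$ on $D$ and $y_0\le C$. This gives
$$\int_Duby\le\frac C{y_0}\int_Dy .$$
On $D$ we have $\alpha u=yp\ge yb$. Hence $\int_D(yb)^2\le C\alpha\int_D(yb)(y_0b)^{-1}$. By the Cauchy–Schwarz inequality and $d\le3$,
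$$
\int_D(yb)^2\le C\alpha^2\int_{\mathbb R^d}\frac{dx}{(P_0+|x|^2)^2}=C\alpha^2P_0^{d/2-2}.
$$
By (4.5), the left side is at least $cP_0^2r^d=c\,\alpha^{d/2}P_0^{2-d/2}$. Therefore $\kappa^{2-d/2}\le C$. This proves $P_0\le C\ell^2$, which is the first bound.

*Fourth step: the other two bounds.* By Lemma 2.1(b),
$$\alpha\|u\|^2=\int uP_+\le P_0^{1/2}\int u\,(|y|+|p|)\le C\ell .$$
Next, test the identity $LP=fp+gy-2uP-2A\nabla y\cdot\nabla p$ with $P_+=\alpha u$:
$$\int|\nabla P_+|_A^2\le C\alpha-2\int P_+A\nabla y\cdot\nabla p .$$
On $\{P>0,\ |p|\le|y|\}$ we have
$$-2PA\nabla y\cdot\nabla p=-2pA\nabla y\cdot(\nabla P-p\nabla y)\le\tfrac12|\nabla P|_A^2+4p^2|\nabla y|_A^2,$$
and $|p|\le\min\{P_0^{1/2},P_0/|y|\}\le C\ell^2/(|y|+\ell)$. By Lemma 2.1(b), the integral of $p^2|\nabla y|^2$ over this set is at most $C\ell^3$. The set $\{P>0,\ |y|<|p|\}$ is treated symmetrically. Thus $\|\nabla P_+\|^2\le C\ell^3$, which is the last bound. ∎

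### 4.3. Regularization error

**Theorem 4.2.** *For $0\le\alpha\le1$, we have $0\le m(\alpha)-m(0)\le C\alpha^{1/4}$.*

*Proof.* Let $\alpha>0$ and let $u$ minimize $J_{\alpha/2}$. By (4.4),
$$m(\alpha)-m(\alpha/2)\le\tfrac\alpha4\|u\|^2\le C\alpha^{1/4}.$$
Sum over $\alpha,\alpha/2,\alpha/4,\dots$, and use $\inf_{\alpha>0}m(\alpha)=m(0)$. ∎

## 5. Superconvergence Analysis

### 5.1. A super-close interpolant

**Theorem 5.1.** *There is $\theta_0>0$ with the following property. If $0<\alpha\le1$, $u$ solves (2.2) and $h_U\le\theta_0\ell$, then some $\hat u\in K^h$ satisfies $\hat u\le C\ell^{-2}$ and*
$$\|S_{\hat u}F-S_uF\|_{L^1}\le C\frac{h_U^2}\ell\|F\|_\infty\quad\text{for all }F\in L^\infty(\Omega),\tag{5.1}$$
$$\alpha\|\hat u\|^2\le\alpha\|u\|^2+C\frac{h_U^2}\ell .\tag{5.2}$$

The proof rests on two lemmas. Call an element *interior* if its distance from $\partial\Omega$ is at least $4h_U$, and let $\Omega_U$ be the union of the closed interior elements. The first lemma is a maximum principle for an operator containing element averages.

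**Lemma 5.1.** *There is $\gamma\in(0,1]$ such that every $Z\in H^2(\Omega)\cap V$ with*
$$LZ\ge-\gamma h_U^{-2}\big(Z_++\mathbf 1_{\Omega_U}(\pi Z)_+\big)$$
*is nonnegative.*

*Proof.* Suppose that $\min Z<0$. In $\{Z<0\}\setminus\Omega_U$ we have $LZ\ge0$. By the strong maximum principle, the minimum is attained at some $x_0\in\Omega_U$. The function $X=Z-\min Z\ge0$ vanishes at $x_0$ and satisfies
$$(L+h_U^{-2})X\ge-\gamma h_U^{-2}\mathbf 1_{\Omega_U}\pi X .$$
For $x$ in the convex set $\Omega'=\{\varrho\ge4h_U\}\supset\Omega_U$, let $b(x)$ be the mean of $X$ over $B_{2h_U}(x)$. Quasi-uniformity gives $\pi X\le Cb$ on $\Omega_U$. The weak Harnack inequality then yields
$$b(x)\le C\inf_{B_{h_U}(x)}X+C\gamma\sup\{b(x'):x'\in\Omega',\ |x'-x|\le4h_U\}.$$
If $|x-x_0|<h_U$, the infimum is zero. Otherwise it is at most $2^db(x'')$, where $x''$ is the point of the segment $[x,x_0]$ at distance $h_U$ from $x$.

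For $\mu>1$, put $\beta=\sup_{\Omega'}b(x)\mu^{-|x-x_0|/h_U}<\infty$. We obtain
$$\beta\le C(\mu^{-1}+\gamma\mu^4)\beta .$$
Choosing $\mu$ large and then $\gamma$ small forces $\beta=0$. Hence $Z<0$ on $\Omega_U$, and the hypothesis reduces to $LZ+\gamma h_U^{-2}Z_+\ge0$. Testing with $Z_-$ gives $Z_-=0$, a contradiction. ∎

Let $w=S_u1$. By (4.4) and Lemma 2.1(a), there is $C_0\ge1$ such that
$$
u\le M:=C_0\ell^{-2},\qquad u\le C_0\ell^{-4}w^2 .\tag{5.3}
$$
Put $\varepsilon=\Lambda h_U$. We fix $\Lambda\ge1$ large first, and then $\theta_0$ so small that $\varepsilon/\ell\le\Lambda\theta_0$ is as small as required below. In particular, $\varepsilon^2M\le\frac12$.

**Lemma 5.2.** *There is $v\in K$ such that, with*
$$W=S_v1,\qquad\delta=W-w,\qquad z=\frac{\delta}{\varepsilon^2W},$$
*one has*
$$
v=\frac{\pi(zW)}{\pi W}\ \text{ on }\Omega_U,\qquad v=z\ \text{ on }\Omega\setminus\Omega_U .\tag{5.4}
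$$
*Moreover,*
$$
0\le v,z\le M,\qquad w\le W\le2w,\qquad\int\delta\le C\varepsilon^2,\qquad z\le C\ell^{-4}(\varrho+\varepsilon)^2 .\tag{5.5}
$$

*Proof.* On the closed convex set $\{0\le v\le\varepsilon^{-2}\}\subset L^2(\Omega)$, map $v$ to the positive part of the right side of (5.4). The set is preserved, because $z\le\varepsilon^{-2}$. The map $v\mapsto W$ is continuous and compact into $C(\bar\Omega)$, and $W\ge S_{\varepsilon^{-2}}1>0$ in $\Omega$. By dominated convergence our map is continuous and compact. Schauder's theorem gives a fixed point $v$.

Since $v\le h_U^{-2}$, Lemma 2.1(d) gives
$$
\sup_\tau W\le C\inf_\tau W\quad\text{for interior }\tau,\tag{5.6}
$$
with $C$ independent of $\Lambda$. Define a linear operator by $RZ=W\pi Z/\pi W$ on $\Omega_U$ and $RZ=Z$ elsewhere. For large $\Lambda$, Lemma 5.1 and (5.6) show that, for $Z\in H^2\cap V$,
$$
\varepsilon^2LZ\ge-Z_+-(RZ)_+\quad\Longrightarrow\quad Z\ge0 .\tag{5.7}
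$$
We apply this three times.

First, $vW=\varepsilon^{-2}(R\delta)_+$ and $L\delta=uw-vW$, so $\delta\ge0$. This proves (5.4), and
$$
R\delta=\varepsilon^2vW,\qquad\varepsilon^2L\delta+R\delta=\varepsilon^2uw .\tag{5.8}
$$
By Lemma 2.1(b), $\int\delta=\int R\delta\le C\varepsilon^2$.

Second, let $s=\varepsilon^2M$ and $Z=sW-\delta$. Then $RZ=\varepsilon^2(M-v)W$, and
$$(L+u)Z=s+(1-s)(v-u)W\ge-(1-s)\varepsilon^{-2}RZ .$$
As $\varepsilon^2u\le1$, (5.7) gives $Z\ge0$. Thus $z\le M$, $v\le M$ and $W\le2w$.

Third, Lemma 2.1(a),(d) now gives $|\nabla W|\le C(1+W/\ell)$. For $B=W^3+\Lambda_1\varepsilon^2W$ we have
$$LB=(3W^2+\Lambda_1\varepsilon^2)(1-vW)-6W|\nabla W|_A^2\ge-C\ell^{-2}B-CW ,$$
and $RB\ge cB$ by (5.6). For $\Lambda_1$ large and $\varepsilon/\ell$ small, it follows that $\varepsilon^2LB+RB\ge\frac c2B$. By (5.3) and (5.8),
$$\varepsilon^2L\delta+R\delta\le C_0\varepsilon^2\ell^{-4}B .$$
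So (5.7) gives $\delta\le(2C_0/c)\,\varepsilon^2\ell^{-4}B$. Since $W\le C\varrho$, this is the last bound in (5.5). ∎

*Proof of Theorem 5.1.* Take $\hat u=v\mathbf 1_{\Omega_U}$. Then $\hat u\in K^h$ and $\hat u\le M$.

*First step: proof of (5.1).* Let $|F|,|G|\le1$, and put $\varphi=S_uF/w$ and $\psi=S_vG/W$. Both quotients are bounded by one. By (4.3) and Lemma 2.1(d),
$$w|\nabla\varphi|+W|\nabla\psi|\le C,\qquad|\nabla\psi|\le C/\min\{\ell,\varrho\}.$$
Since $w\le W\le2w$, the functions $w\psi$ and $W\varphi$ belong to $V$. Lemma 2.1(e) gives
$$
(F,w\psi)=\int w^2A\nabla\varphi\cdot\nabla\psi+\int w\varphi\psi,\qquad
(G,W\varphi)=\int W^2A\nabla\varphi\cdot\nabla\psi+\int W\varphi\psi .
$$
Also $(G,S_vF)=(F,W\psi)$ and $(G,S_uF)=(G,w\varphi)$. Subtracting, we find
$$
(G,S_vF-S_uF)=\int\delta\,\big(F\psi+G\varphi-\varphi\psi-(W+w)A\nabla\varphi\cdot\nabla\psi\big).
$$
By (5.5), $\int\delta\le C\varepsilon^2$ and $\delta\le C\varepsilon^2\ell^{-2}\varrho$. Hence
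$$
|(G,S_vF-S_uF)|\le\frac C\ell\int\delta+C\int_{\{\varrho<\ell\}}\frac\delta\varrho\le C\frac{\varepsilon^2}\ell .
$$
The controls $v$ and $\hat u$ differ only where $\varrho\le5h_U$. Therefore
$$|(G,S_{\hat u}F-S_vF)|=\big|\big((v-\hat u)S_{\hat u}F,S_vG\big)\big|\le CMh_U^3\le Ch_U^2/\ell .$$
Taking the supremum over $G$ proves (5.1).

*Second step: proof of (5.2).* Let $\eta=\min\{1,(\varrho/h_U-1)_+\}$, which equals one on $\Omega_U$. Test the equation $(L+v)\delta=(u-v)w$ with $\eta^2z/w$. We have $\delta=\varepsilon^2Wz$ and $w=W(1-\varepsilon^2z)$. Lemma 2.1(e), after dropping its nonnegative zero-order term, gives
$$
\begin{aligned}
\int\eta^2(u-v)z
&\ge\varepsilon^2\int W^2A\nabla z\cdot\nabla\Big(\frac{\eta^2z}{W^2(1-\varepsilon^2z)}\Big)\\
&=\varepsilon^2\int\Big(\frac{\eta^2|\nabla z|_A^2}{(1-\varepsilon^2z)^2}+\frac{2\eta z\,A\nabla z\cdot\xi}{1-\varepsilon^2z}\Big)
\ge\varepsilon^2\int\Big(\tfrac12\eta^2|\nabla z|_A^2-2z^2|\xi|_A^2\Big),
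\end{aligned}
$$
where $\xi=\nabla\eta-\eta\nabla W/W$.

Pointwise, $u^2-v^2\ge2(u-v)z-(v-z)^2$. By (5.4), (5.6) and Poincaré's inequality on each element,
$$\|v-z\|^2\le Ch_U^2\|\nabla z\|_{L^2(\Omega_U)}^2,$$
with $C$ independent of $\Lambda$. For large $\Lambda$ we conclude that
$$
\|u\|^2-\|\hat u\|^2\ge\int\eta^2(u^2-v^2)\ge\|v-z\|^2-C\varepsilon^2\int z^2|\xi|^2 .\tag{5.9}
$$
From now on $\Lambda$ is fixed. By Lemma 2.1(d), $|\xi|\le C/\ell+C/(\varrho+h_U)$. Where $\varrho<\ell$, (5.5) gives $z|\xi|\le C\ell^{-3}$, and this set has measure at most $C\ell$. The set $\{\varrho\ge\ell\}$ lies in $\Omega_U$. Hence
$$\int z^2|\xi|^2\le C\ell^{-5}+C\ell^{-2}\big(\|\hat u\|^2+\|v-z\|^2\big).$$
For small $\theta_0$, (5.9) becomes
$$(1-C\varepsilon^2\ell^{-2})\|\hat u\|^2\le\|u\|^2+C\varepsilon^2\ell^{-5}.$$
Since $\|u\|^2\le C\ell^{-3}$, we get $\|\hat u\|^2\le\|u\|^2+Ch_U^2\ell^{-5}$. Multiplication by $\alpha=\ell^4$ gives (5.2). ∎

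### 5.2. Error estimate for piecewise constant controls

Put $\sigma=\alpha^{1/4}+h_U$.

**Theorem 5.2.** *For $0\le\alpha\le1$,*
$$
0\le m_{h_U}(\alpha)-m(\alpha)\le C\,\frac{h_U^2}{h_U+\alpha^{1/4}} .\tag{5.10}
$$
*More precisely, there is $\hat u\in K^h$ with*
$$
J_\alpha(\hat u)\le m(\alpha)+Ch_U^2/\sigma,\qquad\hat u\le C_2\sigma^{-2},\qquad\|\hat u\|^2\le C\sigma^{-3}.\tag{5.11}
$$

*Proof.* If $h_U\le\theta_0\ell$, apply Theorem 5.1 to a minimizer $u$. Since the states and $y_d$ are bounded,
$$|J_0(\hat u)-J_0(u)|\le C\|y(\hat u)-y(u)\|_{L^1}.$$
Thus (5.1), (5.2) and (4.4) give (5.11).

If $\theta_0\ell<h_U\le\theta_0$, apply the first case with $\alpha'=(h_U/\theta_0)^4>\alpha$. By Theorem 4.2,
$$J_\alpha(\hat u)\le J_{\alpha'}(\hat u)\le m(\alpha')+Ch_U\le m(0)+Ch_U\le m(\alpha)+Ch_U .$$
Here $\sigma$, $h_U$ and $(\alpha')^{1/4}$ are comparable, so (5.11) holds again.

If $h_U>\theta_0$, take $\hat u=0$. ∎

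## 6. Fully Discrete Estimates and Sharpness

### 6.1. Error estimates for the fully discrete problem

For a computed control $u_h$, we bound both its true suboptimality and the error of the computed value:
$$E(u_h)=J_\alpha(u_h)-m(\alpha)+|J_{\alpha,h}(u_h)-m(\alpha)| .$$

**Theorem 6.1.** (a) *There is $C_3$ such that, if $C_3h^2\le\alpha\le1$, every global minimizer $u_h$ of (3.1) satisfies*
$$E(u_h)\le C\Big(\frac{h_U^2}\sigma+\frac{h^2\sigma}\alpha\Big).$$

(b) *Let $0\le\alpha\le1$ and $M\ge C_2\sigma^{-2}$. Every global minimizer $u_h$ of $J_{\alpha,h}$ over $\{v\in K^h:v\le M\}$ satisfies*
$$E(u_h)\le C\Big(\frac{h_U^2}\sigma+h^2M\Big).$$

*Proof.* In both cases the control $\hat u$ of (5.11) is admissible, so $J_{\alpha,h}(u_h)\le J_{\alpha,h}(\hat u)$. Part (b) follows by applying Lemma 3.1 to $u_h$ and $\hat u$.

In case (a), the same lemma gives
$$
J_\alpha(u_h)\le m(\alpha)+Ch_U^2/\sigma+Ch^2\big(1+\|\hat u\|^2+\|u_h\|^2\big).\tag{6.1}
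$$
The left side is at least $m(0)+\frac\alpha2\|u_h\|^2$, and $1+\|\hat u\|^2\le C\sigma/\alpha$. Choose $C_3$ so that $Ch^2\le\alpha/4$ in (6.1). Theorem 4.2 then yields $\alpha\|u_h\|^2\le C\sigma$. Substitute this into (6.1) and Lemma 3.1. ∎

With $M=C_2\sigma^{-2}$, part (b) retains the rate (5.10) whenever $h^2\le h_U^2\sigma$.

### 6.2. Lower bounds

Let $\Omega=(0,1)^d$ and $A=I$. Define
$$z_0=\sin(2\pi x_1)\prod_{j=2}^d\sin(\pi x_j),\qquad F=-\Delta z_0,\qquad\bar y=2(z_0)_+-(z_0)_-,$$
where $\pi$ denotes the number, and take the Lipschitz data
$$
f=2F_+-F_-,\qquad y_d=\bar y+g,\qquad\text{where }g=\tfrac12F_+-F_- .\tag{6.2}
$$
The best state for $\alpha=0$ will be $\bar y$, which has a kink along $\Gamma=\{x_1=\frac12\}$.

**Theorem 6.2.** *For the data (6.2) there are $c,\alpha_0,h_0>0$ such that, for all $0\le\alpha\le\alpha_0$ and every control mesh as in Section 3 with $h_U\le h_0$,*
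$$
m(\alpha)-m(0)\ge c\,\alpha^{1/4},\qquad m_{h_U}(\alpha)-m(\alpha)\ge c\,\frac{h_U^2}{h_U+\alpha^{1/4}} .\tag{6.3}
$$
*For $0<\alpha\le\alpha_0$, every minimizer satisfies the reverse of each inequality in (4.4), with $c$ in place of $C$.*

The proof uses two lemmas on nearly optimal controls. For $v\in K$, write $y=y(v)$ and $z=\frac12y_+-y_-$.

**Lemma 6.1.** *For every $v\in K$,*
$$
J_0(v)-m(0)\ge\|\nabla(z-z_0)\|^2+(vz,z).\tag{6.4}
$$

*Proof.* Testing the state equation with $z_\pm$ gives $a_v(z,z)=\frac12(f,z_+)-(f,z_-)$. Since $2g+f/2\le2F\le g+f$,
$$(g,y)+a_v(z,z)=(2g+f/2,z_+)-(g+f,z_-)\le2(F,z)=2a(z_0,z).$$
As $F$ and $z_0$ have the same sign, $(g,\bar y)=(F,z_0)=a(z_0,z_0)$. Therefore
$$J_0(v)-\tfrac12\|g\|^2\ge(g,\bar y-y)\ge\|\nabla(z-z_0)\|^2+(vz,z).$$

It remains to show that $m(0)\le\frac12\|g\|^2$. Take $v_n=n^3\mathbf 1_{\{|x_1-1/2|<1/n\}}$. The energy bound shows that every weak limit of $y(v_n)$ in $V$ vanishes on $\Gamma$. Such a limit solves $-\Delta y=f$ in both halves of $\Omega$, so it equals $\bar y$. Hence $J_0(v_n)\to\frac12\|g\|^2$. ∎

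Fix a ball $B$ around the centre of $\Omega$ such that $2B\subset\Omega$ and $\partial_1z_0\le-1$ on $2B$.

**Lemma 6.2.** *There are $c_0,c_1,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $J_0(v)-m(0)\le\epsilon$ and $\lambda=c_1\epsilon^{-2}$. Then there is a set $G\subset B$ with*
$$
|G|\le C\epsilon,\qquad|y|\le C\epsilon\ \text{ and }\ v\ge2\lambda\ \text{ on }G,\qquad\int_Gv|y|\ge c_0 .\tag{6.5}
$$
*Moreover, if $\theta\in H^1(\Omega)$, $0\le\theta\le1$, and $\theta$ vanishes outside a set $N$, then*
$$
\int v|y|\theta\le C|N|+C(|N|+\epsilon)^{1/2}\|\nabla\theta\| .\tag{6.6}
$$

*Proof.* By (6.4), $\int_N|\nabla y|^2\le C(|N|+\epsilon)$. So (6.6) follows from Lemma 2.1(c).

For (6.5), fix $\eta\in C_c^\infty(B)$ with $0\le\eta\le1$ and $\kappa_0:=\int_\Gamma\eta|\nabla z_0|>0$. For $k\ge1$ and $t=k\epsilon\le1$, put
$$T_\pm=\min\{z_\pm/t,1\},\qquad\zeta=\eta(1-T_+-T_-),\qquad G_0=B\cap\{|z|<t\}.$$
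Then $0\le\zeta\le\mathbf 1_{G_0}$. By Lemma 2.1(b) and (6.4),
$$\|\nabla T_\pm\|^2\le C/t,\qquad|G_0|\le\int_{G_0}|\nabla z_0|^2\le Ct .$$
In particular, $|a(z-z_0,\eta T_\pm)|\le Ck^{-1/2}$. Thus
$$a(z_\pm,\zeta)=a(z_\pm,\eta)\mp a(z,\eta T_\pm)=(z_\pm,-\Delta\eta)\mp(F,\eta T_\pm)+O(k^{-1/2}).$$
Let $\epsilon\to0$ with $k$ fixed. Uniformly in $v$, we have $z\to z_0$ in $L^2$ and $T_\pm\to\mathbf 1_{\{\pm z_0>0\}}$ in measure. So the first two terms on the right together tend to
$$((z_0)_\pm,-\Delta\eta)-(F_\pm,\eta)=-\kappa_0 .$$
Since $y=2z_+-z_-$, we obtain
$$(vy,\zeta)=(f,\zeta)-a(y,\zeta)=\kappa_0+O(k^{-1/2})+o(1).$$
Fix $k$ large and $\epsilon_0$ small, so that $\int_{G_0}v|y|\ge\kappa_0/2$. The part of $G_0$ where $v<2\lambda$ contributes at most $C\lambda\epsilon^2=Cc_1$. For small $c_1$, the set $G=G_0\cap\{v\ge2\lambda\}$ satisfies (6.5) with $c_0=\kappa_0/4$. ∎

*Proof of Theorem 6.2.* Given $\lambda$, write $\chi(s)=\min\{1,(s/\lambda-1)_+\}$.

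*First step: the continuous problem.* By the Cauchy–Schwarz inequality, (6.5) implies $\|v\|^2\ge c\epsilon^{-3}$. It also implies $\|v\|_\infty\ge c\epsilon^{-2}$.

Let $\alpha>0$ and let $u$ minimize $J_\alpha$. By Theorem 4.2, $m(\alpha)-m(0)<\epsilon_0$ for small $\alpha$. For every $\epsilon$ with $m(\alpha)-m(0)<\epsilon\le\epsilon_0$, we get
$$\epsilon\ge\tfrac\alpha2\|u\|^2\ge c\alpha\epsilon^{-3}.$$
This proves the first inequality in (6.3).

Taking $\epsilon=C\ell$ gives $\|u\|_\infty\ge c\ell^{-2}$ and $\|u\|^2\ge c\ell^{-3}$. Finally, use $\theta=\chi(u)$ in (6.6). By (4.4), $|\{u>\lambda\}|\le C\ell$, so $c_0\le C\ell+C\ell^{5/2}\|\nabla u\|$. Hence $\|\nabla u\|^2\ge c\ell^{-5}$.

*Second step: coarse meshes.* Suppose that $v\in K^h$ satisfies $J_0(v)-m(0)\le\epsilon:=bh_U$, with $b$ so small that $2\lambda\ge h_U^{-2}$. Every element $\tau$ meeting $G$ in positive measure lies in $2B$ and has $v|_\tau\ge h_U^{-2}$. Since $\partial_1z_0\le-1$ on $\tau$,
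$$c\,h_U^2|\tau|\le\|z_0-\pi z_0\|_{L^2(\tau)}^2\le Ch_U^2\int_\tau\big(vz^2+|\nabla(z-z_0)|^2\big).$$
By (6.4), the union $N_0$ of these elements has measure at most $C\epsilon$. By quasi-uniformity, so does its $h_U$-neighbourhood.

Use $\theta=(1-\operatorname{dist}(\cdot,N_0)/h_U)_+$ in (6.6). This gives $c_0\le C\epsilon+C\epsilon/h_U\le Cb$, which is false for small $b$. Thus $J_0(v)-m(0)>bh_U$ on $K^h$, for a fixed $b>0$. By Theorem 4.2,
$$m_{h_U}(\alpha)-m(\alpha)\ge bh_U-C\ell .$$
This proves the second inequality in (6.3) when $h_U\ge C_4\ell$, with $C_4$ large.

*Third step: a descent direction on fine meshes.* Let $h_U\le C_4\ell$, $v\in K^h$ and $\omega=J_\alpha(v)-m(\alpha)$. We must show that $\omega\ge ch_U^2/\ell$, so we may assume $\omega\le\ell$. By Theorem 4.2,
$$J_0(v)-m(0)+\tfrac\alpha2\|v\|^2\le\epsilon:=C\ell .$$
Thus Lemma 6.2 applies with $\lambda=c\ell^{-2}$, and $\|v\|^2\le C\ell^{-3}$.

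Let $N$ be the union of the elements that share a vertex with an element on which $v>\lambda$. Chebyshev's inequality and Poincaré's inequality on element patches give
$$
|N|\le C\ell,\qquad\|q\|_{L^2(N)}^2\le C\ell^2a_v(q,q)\quad\text{for }q\in V.\tag{6.7}
$$
Put $w=S_v1$, $p=S_v(y-y_d)$ and $P=yp$. For $\Lambda\ge1$, to be fixed below, set
$$r=(P_+/\alpha-v)\,\mathbf 1_{N\cap\{w<2\Lambda\ell\}} .$$
For $0<s\le\frac12$ we have $v+sr\ge v/2$. The difference $e=y(v+sr)-y$ solves $a_{v+sr}(e,q)=-s(ry,q)$, and
$$J_\alpha(v+sr)-J_\alpha(v)=s(r,\alpha v-P)+\tfrac\alpha2s^2\|r\|^2-s(re,p)+\tfrac12\|e\|^2 .$$
The first term on the right is at most $-s\alpha\|r\|^2$. Where $r\ne0$ we have $|y|+|p|\le C\Lambda\ell$, so (6.7) gives $a_v(e,e)\le C_\Lambda\ell^4s^2\|r\|^2$. By (6.7) again, the other three terms sum to at most $C_\Lambda\alpha s^2\|r\|^2$. The left side is at least $-\omega$. Choosing $s$ small, we obtain
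$$
\alpha\|r\|^2\le C_\Lambda\omega .\tag{6.8}
$$

*Fourth step: the jumps of $v$.* Put $\vartheta=\min\{1,(2-w/(\Lambda\ell))_+\}$ and $\Xi=\chi(v)\vartheta$. Define
$$j^2=h_U^{-1}\sum_\Sigma\|[\Xi]\|_{L^2(\Sigma)}^2,$$
where the sum runs over the faces shared by two elements and $[\cdot]$ is the jump. We bound $j$ from both sides.

Only faces between two elements of $N$ contribute. Across them, $\Xi$ has the same jumps as $D=(\chi(v)-\chi(P/\alpha))\vartheta$. By (6.8) and Lemma 2.1(b),
$$\|D\|_{L^2(N)}^2\le\lambda^{-2}\|r\|^2\le C_\Lambda\omega,\qquad\|\nabla\vartheta\|^2\le\frac C{\Lambda\ell},\qquad\|\vartheta\nabla P\|^2\le C_\Lambda\ell^3 .$$
Hence $\sum_\tau\|\nabla D\|_{L^2(\tau)}^2\le C_\Lambda/\ell$. The multiplicative trace inequality on each element of $N$ gives
$$
\ell j^2\le C_\Lambda\Big(\frac{\ell\omega}{h_U^2}+\Big(\frac{\ell\omega}{h_U^2}\Big)^{1/2}\Big).\tag{6.9}
$$

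For the lower bound, let $\theta$ be the continuous piecewise linear function whose value at each vertex is the mean of $\pi\Xi$ over the adjacent elements. Then $0\le\theta\le1$, and $\theta$ vanishes outside $N$. The standard estimate for nodal averaging (see [10]), applied to $\pi\Xi$ together with the elementwise Poincaré and trace inequalities, gives
$$\|\nabla\theta\|+h_U^{-1}\|\theta-\Xi\|\le CX,\qquad X:=j+(\Lambda\ell)^{-1/2}.$$
On $G\cap\{w\le\Lambda\ell\}$ we have $\Xi=1$. The rest of $G$ contributes at most $(C/\Lambda)\int vw\le C/\Lambda$ to the integral in (6.5). Therefore
$$\int_Gv|y|\theta\ge c_0-\frac C\Lambda-C\ell\,\|v\|\,\|\theta-\Xi\|\ge c_0-\frac C\Lambda-C\ell^{1/2}X .$$
By (6.6) and (6.7), the left side is at most $C\ell+C\ell^{1/2}X$. These constants do not depend on $\Lambda$. Fixing $\Lambda$ large and $\alpha_0$ small, we get $\ell j^2\ge c$. Now (6.9) yields $\omega\ge ch_U^2/\ell$, which proves the second inequality in (6.3) for $h_U\le C_4\ell$. ∎
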